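\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\err}{\mathrm{err}}

\title{\bf Critic Lag and an Exact Step-Size Threshold for Actor-Critic in Finite Horizon Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guin and Bhatnagar proposed an actor-critic algorithm for finite horizon constrained MDPs, with step sizes $a_n\gg b_n\gg c_n$ for the critics, the actor and the Lagrange multiplier. We determine when its policy converges to the constrained optimum. We consider nondegenerate problems with one binding constraint, tabular Gibbs policies, linear critics without approximation error, and polynomial step sizes. If $\sum_n b_nc_n/a_n<\infty$, which includes every schedule with $c_n\propto1/n$, then for every choice of features the constraint is almost surely violated by a fixed amount infinitely often. If the sum diverges, the outcome depends on an explicit \emph{lag index} of the critics. A positive index again forces failure. A negative index makes the unmodified algorithm converge almost surely from every initial condition, with no regularization, optimism or averaging. Strictly above the threshold the error is of order $\sqrt{a_nb_n/c_n}$, and we find its exact mean-square constant. A change of basis in the critic can give the index either sign. The threshold is therefore exact problem by problem, and the limiting ODEs of the usual multi-timescale analysis cannot decide convergence.
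\end{abstract}

\section{Introduction}

Lagrangian actor-critic methods for constrained Markov decision processes (C-MDPs) \cite{altman} run a fast critic, a slower actor and a still slower multiplier \cite{borkar,bl}. Guin and Bhatnagar \cite{gb} carried this design to finite horizons. In their algorithm a second chain of stage-wise temporal difference (TD) critics estimates the constraint, and its output at the first stage drives the multiplier. They state that the algorithm converges to a constrained optimal policy, and they ask for its sample complexity.

The theorems in \cite{gb} place the actor near the stationary set of the Lagrangian. When the constraint binds, that set is typically a segment. One end is infeasible, the other is suboptimal, and the optimum lies between them. Finite-time bounds on the gradient of the Lagrangian, such as those of \cite{pb} for average cost, cannot distinguish the points of such a segment either.

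Primal-dual methods with exact gradients are known to oscillate in this situation \cite{mpp,reload}. The comparison with a mechanical oscillator goes back to \cite{platt}, and \cite{baelde} recently studied resonance with a fast multiplier. The last-iterate guarantees for C-MDPs that we know of change the algorithm, for example by optimism \cite{reload,ding}, regularization \cite{ding,tran} or an augmented Lagrangian \cite{lu}; see \cite{lu2} for a recent comparison. That anticipation damps such oscillations is also the idea behind \cite{shamma,stooke}.

We show that the original algorithm can already contain such a mechanism. A critic follows its target with a delay of order $1/a_n$ episodes. The actor and the multiplier read linear combinations of critic weights, and the net delay of a combination can be negative. The actor and the multiplier form an oscillator of frequency of order $\sqrt{b_nc_n}$, so the delay adds or removes energy at a relative rate of order $b_nc_n/a_n$. This competes with the growth of $b_n/c_n$, which adds energy at a rate of order $1/n$.

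Our proofs use a change of variables of the kind familiar from singular perturbations and linear two-timescale schemes \cite{kko,kt}, together with perturbed Lyapunov functions \cite{ky}. The use of noise to exclude convergence follows the spirit of \cite{pemantle}, although our equilibrium is a center of the limiting flow.

\subsection*{Our contributions:}
\begin{enumerate}
\item We prove an impossibility result for every nondegenerate problem. If $\sum b_nc_n/a_n<\infty$, or if the lag index is positive, the policy almost surely sweeps an explicit interval around the optimum forever (Theorem~\ref{fail}).
\item We prove almost sure convergence from every initial condition when the sum diverges and the index is sufficiently negative (Theorem~\ref{conv}). To our knowledge, critic lag has not previously been shown to produce last-iterate convergence in a C-MDP.
\item We obtain matching upper and lower bounds on the rate strictly above the threshold. Its exponent can approach $1/2$ but never attains it. This is an asymptotic answer, in our setting, to the sample complexity question of \cite{gb}.
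\item We construct features of the same span with either sign of the index. It follows that $\sum b_nc_n/a_n=\infty$ is necessary and sufficient for some exact critic to succeed (Theorem~\ref{iff}). We also give a tabular example in which charging a cost one step earlier turns almost sure convergence into almost sure failure.
\end{enumerate}

\section{The framework and problem formulation}

We use the model of \cite{gb} with one constraint. The state and action sets are finite. An episode is $X_0,Z_0,\dots,Z_{H-1},X_H$, where $X_0\sim\beta$ and $X_{h+1}\sim p_h(X_h,Z_h,\cdot)$. Transitions carry rewards $r_h(s,a,s')$ and costs $g_h(s,a,s')$, and there are terminal terms $r_H(s)$ and $g_H(s)$. Let $S_h$ be the set of states reachable at stage $h$.

The policy is $\mu_h(s,a)\propto\exp(\theta_{h,s,a})$ for $s\in S_h$. The logit of one reference action is fixed at zero, and the remaining logits form a vector $\theta$ in a cube $\Theta$ with sides $[-R,R]$. Let $J(\theta)$ be the expected total reward, and let $G(\theta)$ be the expected total cost minus the threshold $\alpha$. The problem is to maximize $J$ over $\Theta$ subject to $G\le0$. Following the sign convention of the multiplier update in \cite{gb}, put
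\[
L(\theta,\lambda)=J(\theta)+\lambda G(\theta),\qquad\lambda\in[\lambda_{\min},0].
\]
Let $W^\theta$ be the value function of the costs, with $W_H=g_H-\alpha$. Let $V^{\theta,\lambda}$ be the value function of $r_h^\lambda=r_h+\lambda g_h$ and $r_H^\lambda=r_H+\lambda(g_H-\alpha)$, and let $\Adv$ be the corresponding advantage function.

We stack all stages into vectors indexed by the pairs $(h,s)$ with $s\in S_h$. In this notation $d_\theta$ is the vector of visit probabilities, $D_\theta=\mathrm{diag}(d_\theta)$, and $P_\theta$ is the transition matrix from each stage to the next. With $\beta$ placed at stage $0$, we have $d_\theta^T(I-P_\theta)=\beta^T$.

\begin{theorem}\label{face}
For each $\lambda$, every stationary point of projected gradient ascent for $L(\cdot,\lambda)$ on $\Theta$ is a global maximizer. The maximizers form a face of $\Theta$. On this face $V^{\theta,\lambda}$ is constant, and the derivative of $L$ in each coordinate fixed by the face is nonzero and points out of $\Theta$.
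\end{theorem}
\begin{proof}
The derivative in coordinate $(h,s,a)$ is $d_h(s)\mu_h(s,a)\Adv_h(s,a)$. At a stationary point $\theta$, a coordinate with positive advantage therefore equals $R$, and one with negative advantage equals $-R$. For any $\tilde\theta\in\Theta$ and any $(h,s)$,
\[
\sum_ae^{\tilde\theta_{h,s,a}}\Adv_h(s,a)\le\sum_ae^{\theta_{h,s,a}}\Adv_h(s,a)=0.
\]
Telescoping gives $L(\tilde\theta,\lambda)-L(\theta,\lambda)=\sum_{h,s,a}\tilde d_h(s)\tilde\mu_h(s,a)\Adv_h(s,a)\le0$. Equality holds exactly when $\tilde\theta$ agrees with $\theta$ in all coordinates with nonzero advantage. In that case backward induction shows that the values, and hence the advantages, are the same.
\end{proof}

\begin{assumption}\label{a1}
(a) For some $\lambda^*\in(\lambda_{\min},0)$, the face in Theorem~\ref{face} is an edge, and $G$ has strictly opposite signs at its ends. Denote its free coordinate by $(h^*,s^*,a^*)$ and its value function by $V^*$.

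(b) Let $\delta_h^*=r_h^{\lambda^*}+V^*_{h+1}(X_{h+1})-V_h^*(X_h)$, with $V^*_{H+1}=0$. Then $\delta^*_{h^*}$ is not almost surely zero on $\{X_{h^*}=s^*\}$.
\end{assumption}

\begin{remark}
Part (a) is the generic form of a binding constraint. Suppose that all maximizers of $L(\cdot,0)$ have $G>0$ and all maximizers of $L(\cdot,\lambda_{\min})$ have $G<0$. The dual function then has an interior minimizer $\lambda^*$, whose face contains points with $G\le0$ and points with $G\ge0$. For almost every $\alpha$ no vertex has $G=0$, so this face is not a vertex.

If the face has dimension at least two, then two advantages vanish together at a vertex. The two reward advantages then lie on a line determined by the costs. The linear map from rewards to the advantages of non-reference actions is onto, so this occurs only for a null set of rewards.

Part (b) follows from (a) whenever there are at least three actions, since some action at $(h^*,s^*)$ then has nonzero advantage.
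\end{remark}

Along the edge, $W$, $d$ and $G$ are affine functions of $p=\mu_{h^*}(s^*,a^*)$. There is thus one point $\theta^*$ on the edge with $G=0$. It is the unique constrained optimum, because every feasible $\theta$ satisfies $J(\theta)\le L(\theta,\lambda^*)\le J(\theta^*)$, with equality throughout only at $\theta^*$.

Let $x\in[x_-,x_+]$ be the free logit minus its value at $\theta^*$, and let $p^*$ be the value of $p$ at $\theta^*$. We write quantities on the edge as functions of $x$, and a prime denotes $d/dx$. These functions extend smoothly to all real $x$. Since $p'=p(1-p)$, the derivative $G'$ never vanishes, and
\begin{equation}\label{K}
K(x)=p^*(e^x-1-x)+(1-p^*)(e^{-x}-1+x)
\end{equation}
satisfies $K'=G/G'$, $K''>0$, $K(0)=0$ and $K''(0)=1$.

Let $\Phi$ be the block diagonal matrix formed from the stage-wise feature matrices $\Phi_h$. Its row $(h,s)$ is written $\phi_h(s)^T$.

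\begin{assumption}\label{a2}
The critic is exact: $\Phi$ has full column rank, and for all $\theta,\lambda$ we can write $V^{\theta,\lambda}=\Phi\Lambda(\theta,\lambda)$ and $W^\theta=\Phi\Xi(\theta)$.
\end{assumption}

This holds whenever each $\Phi_h$ is square and invertible. It is the most favorable case for the analysis in \cite{gb}, since the gradient error defined there is zero.

\section{The Actor-Critic Algorithm and Its Lag Index}

\begin{assumption}\label{a3}
The step sizes $a_n,b_n,c_n$ are positive multiples of $n^{-\gamma_a},n^{-\gamma_b},n^{-\gamma_c}$, where $\frac12<\gamma_a<\gamma_b<\gamma_c\le1$.
\end{assumption}

These are exactly the polynomial schedules permitted in \cite{gb}. The algorithm starts from an arbitrary point and samples episode $n$ under $\theta_n$. With $\phi_{H+1}=0$, let
\[
\delta_h=r_h^{\lambda_n}+v_n^T\phi_{h+1}(X_{h+1})-v_n^T\phi_h(X_h),\qquad0\le h\le H.
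\]
Define $\xi_h$ in the same way from $w_n$ and the costs $g_0,\dots,g_{H-1},g_H-\alpha$. In stacked form, Algorithm~1 of \cite{gb} is
\begin{equation}\label{alg}
\begin{aligned}
v_{n+1}&=v_n+a_n\sum_{h\le H}\delta_h\phi_h(X_h),&
\theta_{n+1}&=\Gamma\Big(\theta_n+b_n\sum_{h<H}\delta_h\nabla\log\mu_h(X_h,Z_h)\Big),\\
w_{n+1}&=w_n+a_n\sum_{h\le H}\xi_h\phi_h(X_h),&
\lambda_{n+1}&=\Gamma\big(\lambda_n-c_nw_n^T\phi_0(X_0)\big),
\end{aligned}
\end{equation}
where $\Gamma$ projects onto $\Theta$ or $[\lambda_{\min},0]$.

Put $M=\Phi^TD_\theta(I-P_\theta)\Phi$ and $\bar\phi=\Phi^T\beta$. Before projection, the conditional mean increments of $v$, $w$, coordinate $i$ of $\theta$, and $\lambda$ are respectively
\begin{equation}\label{means}
\begin{gathered}
-a_nM(v_n-\Lambda),\qquad-a_nM(w_n-\Xi),\\
b_n\big[\partial_iL+d_\theta^T(\partial_iP_\theta)\Phi(v_n-\Lambda)\big],\qquad
-c_n\big[G+\bar\phi^T(w_n-\Xi)\big].
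\end{gathered}
\end{equation}
If $f_h=u^T\phi_h(X_h)$, then $u^TMu=\frac12\E[f_0^2+\sum_{h<H}(f_h-f_{h+1})^2+f_H^2]$. By full rank and compactness, there is $m>0$ such that
\begin{equation}\label{pd}
u^TM(\theta)u\ge m|u|^2\qquad(\theta\in\Theta).
\end{equation}

On the edge, let $\ell^T=d^TP'\Phi$. We define the \emph{lag index} by
\begin{equation}\label{tau}
\tau(x)=\tau_v(x)+\tau_w,\qquad
\tau_v=\frac{\ell^TM^{-1}\Xi}{G'},\qquad
\tau_w=\frac{\bar\phi^TM^{-1}\Xi'}{G'}.
\end{equation}
Informally, the actor sees a change in the multiplier after $\tau_v/a_n$ episodes, and the multiplier sees a change in the policy after $\tau_w/a_n$ episodes.

The matrix $M$ is block upper triangular, and its blocks among the stages $h\le h^*$ do not depend on $x$. The vector $\Xi'/G'$ is constant and supported on those stages, while $\ell$ is supported on stage $h^*+1$. Consequently
\begin{equation}\label{tri}
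\tau_w\text{ is constant},\qquad\ell^TM^{-1}\text{ is supported on stages }h>h^*,\qquad\ell^TM^{-1}\Xi'=0.
\end{equation}

The noise that reaches the actor, directly and through the critic, is
\begin{equation}\label{sigma}
\mathcal N=\delta^*_{h^*}\,\partial_x\log\mu_{h^*}(X_{h^*},Z_{h^*})+\ell^TM^{-1}\sum_{h>h^*}\delta_h^*\phi_h(X_h),\qquad\sigma^2(x)=\E_x[\mathcal N^2].
\end{equation}
Each $\delta_h^*$ has mean zero given the episode up to $X_h$. The two terms of $\mathcal N$ are therefore orthogonal, and Assumption~\ref{a1}(b) gives $\sigma^2(x)>0$.

\section{Convergence Analysis}

Assumptions~\ref{a1}--\ref{a3} hold throughout this section. Put $q=(\gamma_c-\gamma_b)/2>0$ and
\[
\omega_n=\sqrt{b_nc_n},\quad\varsigma_n=\sqrt{\frac{b_n}{c_n}},\quad\eps_n=\frac{\omega_n}{a_n},\quad
\nu_n=\frac{b_nc_n}{a_n},\quad\rho_n=\nu_n+\frac1n,\quad\varrho_n=\sqrt{\frac{a_nb_n}{c_n}}.
\]
We often omit the index $n$. We will use the identities $\nu=\omega\eps=a\eps^2$, $b=\omega\varsigma=\eps a\varsigma$ and $\varrho^2=a\varsigma^2=b^2/\nu$. Each of
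\[
b/a,\quad\omega/b,\quad\eps,\quad1/(n\omega),\quad nb^2,\quad\varrho,\quad b\varsigma
\]
tends to zero like a negative power of $n$. Also $\varsigma_{n+1}/\varsigma_n=1+q/n+O(n^{-2})$.

We write $\E_n$ for expectation given the iterates at time $n$ and their past, and $\Delta$ for the increment from $n$ to $n+1$. The positive constants $C,\kappa$ and those in $O(\cdot)$ are deterministic and may change between lines. Estimates are asserted almost surely for all sufficiently large $n$, and bounds on increments hold for every possible outcome of the episode. To apply a martingale inequality under such estimates, we start at a deterministic time $n_0$ and stop when an estimate first fails. Almost surely, for some $n_0$, the process is never stopped.

\begin{theorem}\label{basic}
Almost surely, $v_n-\Lambda(\theta_n,\lambda_n)\to0$, $w_n-\Xi(\theta_n)\to0$ and $\lambda_n\to\lambda^*$. The distance $j_n$ from $\theta_n$ to the edge is $O(b_n\log n)$.
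\end{theorem}
\begin{proof}
Stack the two critic errors into $e_n$, and let $\mathbf M=\mathrm{diag}(M,M)$. By \eqref{means}, $\Delta e$ is the sum of $-a\mathbf Me$, a martingale difference of size $O(a(1+|e|))$, and a term of size $O(b(1+|e|))$. For $t>0$, the function $\Psi(e)=(|e|-t)_+^2$ has a Lipschitz gradient. Using \eqref{pd} and $b=o(a)$, we obtain
\[
\E_n\Psi(e_{n+1})\le(1-ma)\Psi(e_n)+Ca^2.
\]
The Robbins--Siegmund lemma \cite{rs} gives $\Psi(e_n)\to0$. Since $t$ is arbitrary, $e_n\to0$.

The pair $(\theta_n,\lambda_n)$ is now a recursion projected onto a box, with step size $b_n$, drift $(\nabla_\theta L,0)+o(1)$ and a convergent noise series. Such a recursion tracks its projected ODE and converges to any globally asymptotically stable set of that ODE \cite[Ch.~5]{ky}. By Theorem~\ref{face}, the gap $\max_\Theta L(\cdot,\lambda)-L(\theta,\lambda)$ is a strict Lyapunov function for its zero set. The gap therefore tends to zero.

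Write $y_n=\lambda_n-\lambda^*$. Evaluating $L(\cdot,\lambda_n)$ at the two ends of the edge gives
\[
y_nG(\theta_n)=L(\theta_n,\lambda_n)-L(\theta_n,\lambda^*)
\ge\max_\Theta L(\cdot,\lambda_n)-\max_\Theta L(\cdot,\lambda^*)-o(1)\ge\kappa|y_n|-o(1).
\]
Outside any fixed neighborhood of zero, $y_n$ thus drifts toward zero at rate at least $\kappa c_n$. Its noise series converges and $\sum c_n=\infty$, so $y_n\to0$. It follows that $j_n\to0$.

Consider a coordinate fixed by the edge, and let $t_n$ be its distance from the relevant wall divided by $b_n$. By Theorem~\ref{face} and $1/b_{n+1}-1/b_n\to0$, we have $t_{n+1}\le(t_n+\chi_n)_+$ with $|\chi_n|\le C$ and $\E_n\chi_n\le-\kappa$. For small $u>0$ this gives $\E_ne^{ut_{n+1}}\le1+(1-u\kappa/2)e^{ut_n}$. The exponential moments are bounded, and Borel--Cantelli gives $t_n=O(\log n)$.
\end{proof}

It remains to follow the free coordinate $x_n$. On the edge, $\Lambda=\Lambda^*+(\lambda-\lambda^*)\Xi(x)$, where $\Phi\Lambda^*=V^*$. Define
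\[
Y_n=\varsigma_ny_n,\qquad z_n=(x_n,Y_n),\qquad U(z)=\big(Y\Xi(x),\,\Xi(x)\big),
\]
\[
\eta_n=(\eta_n^v,\eta_n^w)=\big(\varsigma_n(v_n-\Lambda^*),\,w_n\big)-U(z_n).
\]
The multiplier is eventually not projected. \emph{Unless stated otherwise, increments below are computed without projecting $x$.} By \eqref{means} and Theorem~\ref{basic},
\begin{equation}\label{slow}
\begin{aligned}
\E_n\Delta x&=\omega\big(YG'(x)+\ell(x)^T\eta^v\big)+O(b^2\log n),\\
\E_nY_{n+1}&=(\varsigma_{n+1}/\varsigma_n)\big[Y-\omega\big(G(x)+\bar\phi^T\eta^w\big)\big].
\end{aligned}
\end{equation}
Both noise terms are $O(b)$, so their series converge. Moreover $b^2\log n=o(\omega)$, $\eta^w\to0$, and $|Y|/n=\omega|y|/(nc)=o(\omega)$. In particular,
\begin{equation}\label{Ydrift}
\E_n\Delta Y=-\omega\big(G(x)+o(1)\big).
\end{equation}

\begin{lemma}\label{apriori}
Almost surely, $\limsup|Y_n|\le C$, $\liminf|Y_n|=0$ and $\eta_n\to0$.
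\end{lemma}
\begin{proof}
Let $e=\eta^v/\varsigma=v-\Lambda^*-y\Xi(x)$. With all projections included,
\[
\Delta e=-aM(x)e+a\chi+O(aj+c+b|y|),
\]
where $\chi$ is a bounded martingale difference. The number $l_n=\varsigma_n^{-1}+|y_n|$ satisfies $l_{n+1}/l_n=1+O(\omega)$. Hence $\bar e=e/l$ satisfies
\[
\Delta\bar e=-aM(x)\bar e+a\chi/l+o(a)(1+|\bar e|).
\]
Define $f_{n+1}=(1-a)f_n+a\chi/l$, starting from zero. Then $f_n$ is a sum of martingale differences with deterministic weights, and the squared bounds on its terms add up to $O(a_n\varsigma_n^2)=O(\varrho_n^2)$. Azuma's inequality and Borel--Cantelli give $f_n\to0$. By \eqref{pd},
\[
|\bar e_{n+1}-f_{n+1}|\le(1-ma/2)|\bar e_n-f_n|+o(a).
\]
Thus $\bar e_n\to0$, which means that $\eta^v=o(1+|Y|)$.

Fix $t>0$ and consider a late stretch of indices on which $Y\ge t$. By \eqref{slow}, $x$ drifts at rate at least $\kappa t\omega$ toward the end of the edge where $G>0$. Once the $\omega_n$ in the stretch add up to $C/t$, it stays within $o(1)$ of that end. By \eqref{Ydrift}, if the stretch begins at $n_1$ and contains $n_2$, then
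\[
Y_{n_2}\le Y_{n_1}+C/t+1-\kappa\sum_{n_1\le n<n_2}\omega_n.
\]
The case $Y\le-t$ is symmetric. Since $\sum\omega_n=\infty$, every such stretch ends. Since $\Delta Y\to0$, we get $\liminf|Y_n|=0$, and the choice $t=1$ gives $\limsup|Y_n|\le C$. Finally, $\eta^v=o(1+|Y|)\to0$.
\end{proof}

To leading order, $z_n$ follows the field $F(z)=(YG'(x),-G(x))$. This field conserves the energy
\[
E(z)=K(x)+Y^2/2.
\]
The next lemma identifies the smaller terms that change the energy.

\begin{lemma}\label{energy}
Let $k_n$ be a constant multiple of $\eps_n$ or of $1/(n\omega_n)$. There are smooth matrix functions $B_1,B_2$, independent of $k_n$, with the following property. Put
\[
\zeta_n=\eps_n\eta_n,\qquad\hat z_n=(\hat x_n,\hat Y_n)=z_n+\big(B_1(z_n)+\eps_nB_2(z_n)\big)\zeta_n,
\]
\[
\cE_n=E(\hat z_n)+k_nG(\hat x_n)\hat Y_n,\qquad\Sigma_n=b_n^2+\rho_n|\hat z_n|^2+a_n|\zeta_n|^2.
\]
Then $|\Delta\hat z|+|\Delta\zeta|=O(b)$, and for a constant $C_1>0$,
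\begin{align}
\E_n\Delta\cE&=Q_n(\hat z_n)+\tfrac12K''(x_n)\sigma^2(x_n)b_n^2+o(\Sigma_n),\label{bal}\\
\E_n\Delta|\zeta|^2&\le-2ma_n|\zeta_n|^2+C_1b_n^2+o(\Sigma_n),\label{fast}
\end{align}
where
\begin{equation}\label{Q}
Q_n(z)=\big(\nu\tau_v(x)-\omega k_n\big)G(x)^2+\big((\nu\tau_w+\omega k_n)G'(x)^2+q/n\big)Y^2.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{apriori}, $z$ stays in a fixed compact set and $\eta\to0$. Let $N(x)\eta=(\ell^T\eta^v,-\bar\phi^T\eta^w)$, write $\partial$ for the derivative in $z$, and set
\[
\err=b^2\log n+\eps\rho(|z|+|\eta|)+\nu|\eta|^2.
\]

\emph{Step 1: the two recursions.} We have $|\Delta z|=O(b)$, and \eqref{slow} gives
\begin{equation}\label{dz}
\E_n\Delta z=\omega(F+N\eta)+\tfrac qn(0,Y)+O(\err).
\end{equation}
The pair $(\varsigma(v-\Lambda^*),w)$ has increments $O(a\varsigma)$ and mean increment
\[
-a\mathbf M(x)\eta+O\big(a\varsigma j+(|z|+|\eta|)/n\big).
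\]
Subtract $\Delta U=\partial U\,\Delta z+O(b^2)$ and multiply by $\eps$. Since $\eps a\varsigma=b$ and $\Delta\eps=O(\eps/n)$, we obtain $|\Delta\zeta|=O(b)$ and
\begin{equation}\label{dzeta}
\E_n\Delta\zeta=-\omega\mathbf M\eta-\nu\,\partial U\,(F+N\eta)+O(\err).
\end{equation}

\emph{Step 2: removing the terms linear in $\eta$.} For a smooth matrix function $B$, we have $\Delta(B\zeta)=B\Delta\zeta+\partial B[\Delta z]\zeta+O(b^2)$. Therefore
\begin{equation}\label{prod}
\E_n\Delta(B\zeta)=-\omega B\mathbf M\eta-\nu B\,\partial U\,(F+N\eta)+\nu\,\partial B[F]\eta+O(\err).
\end{equation}
Choose
\[
B_1=N\mathbf M^{-1},\qquad B_2=\big(\partial B_1[F]-B_1\,\partial U\,N-\partial F\,B_1\big)\mathbf M^{-1}.
\]
Equation \eqref{prod} gives $\E_n\Delta(\eps B_2\zeta)=-\nu B_2\mathbf M\eta+O(\err)$. Taylor's formula gives $\omega F(z)=\omega F(\hat z)-\nu\,\partial F\,B_1\eta+O(\err)$. Combine these with \eqref{dz} and with \eqref{prod} for $B_1$. The terms of order $\omega\eta$ and $\nu\eta$ cancel. Replacing $z$ by $\hat z$ in the remaining terms costs $O(\eps\rho|\eta|)$, so
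\begin{equation}\label{normal}
\E_n\Delta\hat z=\omega F(\hat z)+\nu F_1(\hat z)+\tfrac qn(0,\hat Y)+O(\err),\qquad F_1=-B_1\,\partial U\,F.
\end{equation}
Here $\partial U\,F=(-G\Xi+Y^2G'\Xi',\;YG'\Xi')$. By \eqref{tau} and \eqref{tri},
\[
F_1=\big(\tau_vGG',\ \tau_wYG'^2\big).
\]

\emph{Step 3: the noise.} Only two contributions to $\Delta\hat z$ can fail to be $o(b)$. They are $\Delta x$ and $\eps\varsigma\,\ell^TM^{-1}\Delta v$, both in the first coordinate. Since $\delta_h=\delta_h^*+o(1)$, definition \eqref{sigma} gives $\Delta\hat z=b(\mathcal N,0)+o(b)$. As $j_n\to0$,
\begin{equation}\label{cov}
\E_n[\Delta\hat z\,\Delta\hat z^T]=b^2\,\mathrm{diag}(\sigma^2(x_n),0)+o(b^2).
\end{equation}

\emph{Step 4: the remainders.} Put $u=|\hat z|+|\zeta|$. Then $|z|=O(u)$, $\rho u^2=O(\Sigma)$ and $\nu|\eta|^2=a|\zeta|^2\le\Sigma$. The product $u\cdot\err$ is the sum of
\[
(b\sqrt n\log n)\,b\frac u{\sqrt n},\qquad\eps\,\rho u|z|,\qquad(\eps+|\eta|)\,\nu u|\eta|,\qquad\frac1{\sqrt{na}}\,\frac u{\sqrt n}\sqrt\nu|\eta|.
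\]
In each expression the first factor tends to zero and the rest is $O(\Sigma)$. Thus $u\cdot\err=o(\Sigma)$.

Now expand $\cE$ to second order, using \eqref{normal}, \eqref{cov} and
\[
\nabla E\cdot F=0,\qquad\nabla E\cdot F_1=\tau_vG^2+\tau_wG'^2Y^2,\qquad\nabla(GY)\cdot F=G'^2Y^2-G^2.
\]
The gradients of $E$ and $GY$ are $O(|z|)$, while $k_n\to0$ and $\Delta k_n=o(1/n)$. This yields \eqref{bal}.

Finally, $\E_n\Delta|\zeta|^2=2\zeta^T\E_n\Delta\zeta+O(b^2)$. Inequality \eqref{fast} follows from \eqref{dzeta} and \eqref{pd}, since $\omega\eta=a\zeta$ and $\nu|\zeta|(|z|+|\eta|)=O(\eps\Sigma)$.
\end{proof}

For a constant $\tau_1$, the choice $k_n=(\tau_1-\tau_w)\eps_n$ turns \eqref{Q} into
\begin{equation}\label{Q2}
Q_n(z)=\nu\big(\tau(x)-\tau_1\big)G(x)^2+\big(\nu\tau_1G'(x)^2+q/n\big)Y^2.
\end{equation}

\begin{theorem}[Persistent constraint violation]\label{fail}
Let $0<E_0\le\min\{K(x_-),K(x_+)\}$, and let $\mathcal I$ be the interval $\{K\le E_0\}$. Suppose that either
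\[
\sum_n\frac{b_nc_n}{a_n}<\infty\qquad\text{or}\qquad\tau>0\text{ on }\mathcal I.
\]
Then, from every initial condition, almost surely every point of $\mathcal I$ is a limit point of $x_n$. In particular, $\theta_n$ does not converge, and $\limsup_nG(\theta_n)\ge\max_{\mathcal I}G>0$.
\end{theorem}
\begin{proof}
\emph{Step 1: the energy tends to increase.} If $\sum\nu_n<\infty$, then $\nu=o(1/n)$. In this case take $k_n=-q/(2n\omega\max_{\mathcal I}G'^2)$ in \eqref{Q}. Otherwise $\rho=O(\nu)$, and we use \eqref{Q2} with $0<\tau_1<\min_{\mathcal I}\tau$. In both cases $Q_n(z)\ge\kappa\rho|z|^2$ for $x\in\mathcal I$.

Let $\cV_n=\cE_n-\vartheta|\zeta_n|^2$, where $\vartheta=\sigma^2(0)/(8C_1)$. Then $\cV_n-E(z_n)\to0$. Fix $E_1<E_0$. At late times with $\cV_n\le E_1$, the coordinate $x$ is not projected, and Lemma~\ref{energy} gives
\begin{equation}\label{up}
\E_n\Delta\cV\ge\kappa\big(\rho|\hat z|^2+a|\zeta|^2\big)+\big(\tfrac12K''(x)\sigma^2(x)-\tfrac14\sigma^2(0)\big)b^2.
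\end{equation}
These increments are $O(b)$ and $\sum b_n^2<\infty$, so their martingale series converges. Hence $\cV_n$ crosses each compact interval of positive length in $(0,E_0)$ downward only finitely often. It cannot converge to a point of $(0,E_0)$, because $\sum\rho_n=\infty$. Thus either $\liminf\cV_n\ge E_0$ or $\cV_n\to0$.

\emph{Step 2: convergence to zero has probability zero.} On $\{\cV_n\to0\}$ we have $x_n\to0$. By \eqref{up}, the increment bounds, and $\cE_n\ge\kappa|\hat z_n|^2$, eventually
\begin{equation}\label{two}
\E_n\Delta\cV\ge\kappa(b^2+a|\zeta|^2),\qquad|\Delta\cV|^2\le C_2b^2\big(\cV+C_3|\zeta|^2+b^2\big).
\end{equation}
For $u>0$ put $t_n=(u+C_2\sum_{i\ge n}b_i^2)^{-1}$. Uniformly in $u$, we have $b_n^2t_{n+1}=O(1/n)$, and so $t_{n+1}\le2t_n$ for large $n$. Also $t_{n+1}-t_n=C_2b_n^2t_nt_{n+1}$. Whenever \eqref{two} holds, Hoeffding's lemma gives
\begin{align*}
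\log\E_ne^{-t_{n+1}\cV_{n+1}}
&\le-t_{n+1}\cV_n-\kappa t_{n+1}(b^2+a|\zeta|^2)+C_2b^2t_nt_{n+1}\big(\cV_n+C_3|\zeta|^2+b^2\big)\\
&\le-t_n\cV_n-\tfrac\kappa2t_{n+1}b_n^2.
\end{align*}
The second inequality uses $na_n\to\infty$ and holds beyond a deterministic time independent of $u$.

For large $n_0$, it follows that $\exp(-t_n\cV_n+\frac\kappa2\sum_{n_0\le i<n}t_{i+1}b_i^2)$, set to zero after the first failure of \eqref{two}, is a nonnegative supermartingale. By Fatou's lemma,
\[
\Pr\big(\eqref{two}\text{ holds for all }n\ge n_0,\ \cV_n\to0\ \big|\ \text{past at }n_0\big)
\le\exp\Big(t_{n_0}|\cV_{n_0}|-\frac\kappa2\sum_{i\ge n_0}t_{i+1}b_i^2\Big).
\]
As $u\downarrow0$, the number $t_{n_0}$ stays bounded, while $t_{i+1}b_i^2$ increases to a quantity of order $1/i$. The right side tends to zero. A union over $n_0$ shows that $\liminf E(z_n)\ge E_0$ almost surely.

\emph{Step 3: both sides of the optimum are visited.} Fix a small $t>0$. During a late visit to the band $|Y|\le t$ we have $K(x)\ge E_0-t^2$. Thus $G(x)$ is bounded away from zero and keeps its sign during the visit, and by \eqref{Ydrift} the visit ends. By Lemma~\ref{apriori}, infinitely many visits reach $|Y|\le t/2$.

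By \eqref{Ydrift} and convergence of the noise series, such a visit that enters from above has $G>0$ and leaves below. One that enters from below has $G<0$ and leaves above. These two types alternate. Since $\Delta x\to0$ and $t$ is arbitrary, every point of $\mathcal I$ is a limit point.
\end{proof}

The sum $\sum\nu_n$ diverges exactly when $\gamma_b+\gamma_c\le1+\gamma_a$. In that case define
\[
\tau_0=\lim_{n\to\infty}\frac q{n\nu_n\min_{[x_-,x_+]}G'^2}.
\]
This number is finite, does not depend on the features, and is zero if $\gamma_b+\gamma_c<1+\gamma_a$.

\begin{theorem}[Convergence and its exact rate]\label{conv}
Suppose that $\sum b_nc_n/a_n=\infty$ and $\tau<-\tau_0$ on $[x_-,x_+]$. Then $\theta_n\to\theta^*$ almost surely, from every initial condition. If $\gamma_b+\gamma_c<1+\gamma_a$, then almost surely
\begin{equation}\label{rate}
|\theta_n-\theta^*|\le n^{-(\gamma_a+\gamma_b-\gamma_c)/2+o(1)},\qquad
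\frac{\sum_{i=n}^{2n}\nu_iG(\theta_i)^2}{\sum_{i=n}^{2n}\nu_i\varrho_i^2}\longrightarrow\frac{\sigma^2(0)}{2|\tau(0)|}.
\end{equation}
In particular $\limsup_n|G(\theta_n)|/\varrho_n>0$, so the exponent cannot be improved.
\end{theorem}
\begin{proof}
Use \eqref{Q2} with $\max\tau<\tau_1<-\tau_0$. Then $Q_n(z)\le-\kappa\rho|z|^2$ for $x$ in a neighborhood of $[x_-,x_+]$. Let $\cV_n=\cE_n+|\zeta_n|^2$, which is comparable to $|\hat z_n|^2+|\zeta_n|^2$. Lemma~\ref{energy} gives
\begin{equation}\label{down}
\E_n\Delta\cV\le-\kappa\Sigma_n+Cb_n^2,\qquad\Sigma_n\ge\kappa\nu_n\cV_n.
\end{equation}

We must account for the projection of $x$. Regard $\cV_{n+1}$ as a function of $x_{n+1}$, with $v_{n+1},w_{n+1},\lambda_{n+1}$ fixed. Its derivative is $K'(x_{n+1})+o(1)$. Since $K'(x_-)<0<K'(x_+)$, projection can only decrease $\cV_{n+1}$. Thus \eqref{down} holds for the actual iterates.

By the Robbins--Siegmund lemma, $\cV_n$ converges and $\sum\nu_n\cV_n<\infty$. Hence $\cV_n\to0$, and Theorem~\ref{basic} gives $\theta_n\to\theta^*$. From some time on, $x$ is not projected.

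Now suppose that $n\nu_n$ grows like a power of $n$. We have $|\Delta\cV|^2\le Cb^2(\cV+b^2)$ and $b^2=\nu\varrho^2$. For each integer $l\ge1$, Taylor's formula and Young's inequality give
\[
\E_n\cV_{n+1}^l\le(1-\kappa\nu)\cV_n^l+C_l\nu\varrho^2(\cV_n+\varrho^2)^{l-1}
\le(1-\kappa\nu/2)\cV_n^l+C_l'\nu\varrho^{2l}.
\]
Since $n\nu_n\to\infty$, the $l$th moment of $\cV_n$, on the event that stopping has not occurred, is $O(\varrho_n^{2l})$. As $l$ is arbitrary, Borel--Cantelli gives $\cV_n\le\varrho_n^2n^{o(1)}$. Together with $j_n=O(b_n\log n)$, this proves the first part of \eqref{rate}.

For the second part, sum \eqref{down} and \eqref{bal} over $n\le i\le2n$, taking $\tau_1=0$ in \eqref{bal}. The boundary terms are at most $\varrho_n^2n^{o(1)}$. By Azuma's inequality, the martingale sums are at most $b_n\varrho_nn^{1/2+o(1)}$. Both quantities are $o(nb_n^2)$, because $\varrho_n^2/(nb_n^2)=1/(n\nu_n)$. The sum of \eqref{down} therefore gives $\sum_{i=n}^{2n}\Sigma_i=O(nb_n^2)$. Since $q\hat Y_i^2/i=o(\Sigma_i)$, the sum of \eqref{bal} gives
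\[
\sum_{i=n}^{2n}\Big(\nu_i\tau(0)G(\hat x_i)^2+\tfrac12\sigma^2(0)b_i^2\Big)=o(nb_n^2).
\]
Finally, $G(\theta_i)=G(\hat x_i)+O(|\zeta_i|+j_i)$. Replacing $G(\hat x_i)$ by $G(\theta_i)$ changes each summand by $o(\Sigma_i)$, which proves the limit.
\end{proof}

\begin{remark}
The exponent $(\gamma_a+\gamma_b-\gamma_c)/2$ is less than $\gamma_a/2<1/2$. It approaches $1/2$ along the admissible choices $(1-6t,1-5t,1-4t)$ as $t\downarrow0$. Whenever $\gamma_c=1$, the sum $\sum b_nc_n/a_n$ is finite and Theorem~\ref{fail} applies.
\end{remark}

\section{Examples}

We first make the index explicit when every $\Phi_h$ is invertible. Differentiating $d^T(I-P)=\beta^T$ gives $d^TP'=d'^T(I-P)$. Hence $\ell^TM^{-1}=(d'/d)^T\Phi^{-T}$ and $\bar\phi^TM^{-1}=\mathbf1^T\Phi^{-T}$, where division is entrywise. Therefore
\begin{equation}\label{closed}
\tau=\frac1{G'}\sum_{h=0}^H\Big(\big\langle\Phi_h^{-1}(d_h'/d_h),\,\Phi_h^{-1}W_h\big\rangle+\big\langle\Phi_h^{-1}\mathbf1,\,\Phi_h^{-1}W_h'\big\rangle\Big).
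\end{equation}
For $h\le h^*$ we have $d_h'=0$ and
\begin{equation}\label{Wprime}
\frac{W_h'(s)}{G'}=\frac{\Pr(X_{h^*}=s^*\mid X_h=s)}{d_{h^*}(s^*)}.
\end{equation}
These numbers are nonnegative and have mean one under $d_h$. For the tabular critic $\Phi=I$, it follows that $\tau_w\ge h^*+1$. If actions do not affect transitions, then also $\tau_v=0$. On such problems the tabular algorithm fails under every schedule in Assumption~\ref{a3}.

Changing one entry of the feature matrix can shift the index by any amount.

\begin{theorem}[The threshold is exact for each problem]\label{iff}
Let Assumptions~\ref{a1} and \ref{a3} hold, and suppose that $|S_{h^*}|\ge2$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_nb_nc_n/a_n=\infty$.
\item[(ii)] For some exact critic and some initial condition, $\theta_n\to\theta^*$ with positive probability.
\item[(iii)] For some exact critic, $\theta_n\to\theta^*$ almost surely from every initial condition.
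\end{enumerate}
The features in (iii) can be chosen invertible. For every schedule, there are also invertible features for which $\theta_n$ almost surely fails to converge.
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and Theorem~\ref{fail} shows that (ii) implies (i).

Choose $\bar s\in S_{h^*}\setminus\{s^*\}$ and let $e_s$ denote coordinate vectors. Put $\Phi_{h^*}=I+t\,e_{s^*}e_{\bar s}^T$, and $\Phi_h=I$ at all other stages. Then
\[
\Phi_{h^*}^{-1}e_{s^*}=e_{s^*},\qquad\Phi_{h^*}^{-1}\mathbf1=\mathbf1-te_{s^*}.
\]
By \eqref{closed} and \eqref{Wprime}, the index is
\[
\tau(x)=\tau_{\rm tab}(x)-t/d_{h^*}(s^*),
\]
where $\tau_{\rm tab}$ is the index for $\Phi=I$. Under (i), a large positive $t$ makes Theorem~\ref{conv} applicable, which proves (iii). A large negative $t$ makes $\tau>0$ on the edge, and Theorem~\ref{fail} gives the last assertion.
\end{proof}

All these critics have the same span and the same limiting value functions. They therefore give the same actor and multiplier ODEs in the analysis of \cite{gb}, although their almost sure behaviors are opposite.

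Both behaviors also occur with $\Phi=I$. Take $H=1$, one initial state, actions $\{0,1\}$ and terminal states $\{0,1\}$. The terminal state equals the action with probability $3/4$. Action $a$ earns reward $a$ and costs $2a$. Terminal state $s$ earns nothing and costs $2(1-s)$. Let $\alpha=2$, $R\ge1$ and $\lambda_{\min}<-1$.

If $p$ is the probability of action $1$, then $J=p$ and $G=p-\frac12$, so $p^*=\frac12$ and $\lambda^*=-1$. Also $W_1=(0,-2)$ and $d_1=(\frac34-\frac p2,\frac14+\frac p2)$. The TD error $\delta_0^*$ has mean zero and variance $3/4$ under either action, and $\delta_1^*=0$. Thus
\[
\tau=1-\frac4{1+2p}<-\frac13,\qquad\tau(0)=-1,\qquad\sigma^2(0)=\frac3{16}.
\]
The following statements hold almost surely from every initial condition.
\begin{enumerate}
\item With exponents $(\gamma_a,\gamma_b,\gamma_c)=(0.6,0.7,0.8)$, we have $p_n\to\frac12$ at rate $n^{-1/4+o(1)}$. The limit in \eqref{rate} is $3/32$.
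\item With exponents $(0.6,0.7,1)$, every policy in $\Theta$ is a limit point. This follows from Theorem~\ref{fail}, because $K=\cosh x-1$ is even.
\item Suppose that the cost $2(1-s)$ is charged on the transition into $s$ instead of at termination. Every episode has the same total reward and total cost as before. Now $W_1=(-2,-2)$ and
\[
\tau=1-\frac4{1+2p}+\frac4{3-2p},
\]
which is positive for $0.3\le p\le0.7$. Under every schedule in Assumption~\ref{a3}, $\limsup_nG(\theta_n)\ge0.2$.
\end{enumerate}

\section{Conclusions}

We have located how far the convergence guarantee of \cite{gb} can be strengthened for exact critics. Convergence to the constrained optimum is impossible when $\sum b_nc_n/a_n$ is finite. When the sum diverges, the same algorithm converges if its critics have a sufficiently negative lag index, and fails if the index is positive at the optimum. Separating the timescales more widely can therefore destroy convergence.

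The results are asymptotic, and they concern one constraint and tabular Gibbs policies on a box. For fixed features and a divergent sum, we have not classified indices that satisfy $\tau(0)\le0$ but not $\tau<-\tau_0$ on the whole edge. The successful features in Theorem~\ref{iff} depend on the problem, and choosing them from data remains open. With several constraints the optimal face has higher dimension, and the conserved energy used here need not exist.

\end{document}
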